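# Minimax considerations for sparse regression under covariance decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with $n$ observations, $p$ deterministic covariates and an $s$-sparse parameter. The noise is only assumed to satisfy the conditions of Doukhan and Louhichi: covariances between products of at most $2q$ noise variables decay like $r^{-a}$, with $a>1$, in the gap $r$. We prove that the LASSO achieves the prediction rate
$$\min_{1\le k\le q}\ s^{1-1/k}\Big(\frac{p}{n^k}+\frac{\sqrt p}{n^a}\Big)^{1/k}.$$
For $s$ not too large, no estimator improves on this by more than a factor $\log p$, even for a stationary noise with known law. For fixed $s$, the critical dimension for consistency is $n^{\min(q,2a)}$, whereas a union bound cannot go beyond $n^a$.

**Keywords:** estimation in high dimension, weak dependence, LASSO, minimax rate, maximal inequality.

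## 1. Introduction

### 1.1. Dimension and dependence in sparse estimation

With independent subGaussian noise and a restricted eigenvalue condition, the LASSO [14] has a prediction error of order $s\log(p)/n$, see Bickel, Ritov and Tsybakov [6]. The number of covariates may therefore be almost exponential in the sample size.

Alquier and Doukhan [3] extended this analysis to dependent observations. One of their assumptions comes from Doukhan and Louhichi [9] and involves only mixed moments, so it covers noises that are neither causal nor mixing. When covariances of order $2q$ decay like $r^{-q}$, they obtain the rate $sp^{1/q}/n$ [3, Corollary 4.2].

Later work mostly uses other notions of dependence. Wu and Wu [18] and Han and Tsay [11] use functional dependence, Wong, Li and Tewari [17] use $\beta$-mixing, and Babii, Ghysels and Striaukas [4] use $\tau$-dependence. The usual method is to bound the deviation of one coordinate of the score and to sum over the $p$ coordinates. Polynomial tails then produce a power of $p$.

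Such a power can be an artefact of the method. For a bounded design and a bounded noise with summable strong mixing coefficients, inequality (2.3) of Dedecker and Merlevède [7], applied in $\ell_{\log p}$, restores the rate $s\log(p)/n$. This leads to our question: *what is the best rate that covariance decay alone can guarantee?*

We answer it with the order $2q$ and the decay exponent $a$ as separate parameters. The factor $p^{1/q}$ of [3] turns out to be unavoidable for every estimator. When $a<q$, a second term appears. It grows like $\sqrt p$, where a sum over coordinates would give $p$. To our knowledge, neither this term nor a lower bound of this kind was known.

The closest ideas come from pseudorandomness. A $2q$-wise independent family of $n$ signs can be supported on about $n^q$ points [2]. A family with biases at most $\delta$ can also have a small support [12], and a rank argument shows that about $\delta^{-2}$ points are needed [1]. Taking $\delta=n^{-a}$ suggests our two critical dimensions. Tails of a single sum of such variables are studied in [8]. Here we must control the correlation of the noise with many directions at once, under dependence at every time scale.

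### 1.2. Setting and estimator

We observe
$$Y=X\overline\theta+\varepsilon\in\mathbb R^n,\qquad \|\overline\theta\|_0\le s .$$
The $n\times p$ matrix $X=(X_{tj})$ is deterministic, and $\mathbf M=X'X/n$ has unit diagonal. The vector $\varepsilon$ consists of the values at times $1,\dots,n$ of a centered sequence $(\varepsilon_t)_{t\in\mathbb Z}$. With $R(\theta)=\mathbb E\|Y-X\theta\|_2^2/n$, the excess risk is
$$R(\theta)-R(\overline\theta)=\frac1n\|X(\theta-\overline\theta)\|_2^2 .$$
The LASSO $\hat\theta_\lambda$ is any minimizer of $\frac1n\|Y-X\theta\|_2^2+\lambda\|\theta\|_1$.

Dependence is measured by the coefficients of [9]:
$$c_{\varepsilon,m}(r)=\max_{1\le l<m}\ \sup_{\substack{t_1\le\dots\le t_m\\ t_{l+1}-t_l\ge r}}\big|\operatorname{cov}(\varepsilon_{t_1}\cdots\varepsilon_{t_l},\ \varepsilon_{t_{l+1}}\cdots\varepsilon_{t_m})\big| .$$

We fix an integer $q\ge1$ and a real number $a>1$. The letters $C$ and $c$ denote positive constants that depend only on $(q,a)$ and may change from line to line. We put
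$$\Phi_k=\frac p{n^k}+\frac{\sqrt p}{n^a},\qquad \psi=1\wedge\min_{1\le k\le q}s^{1-1/k}\,\Phi_k^{1/k}.$$

### 1.3. Overview of the paper

Section 2 states the upper and lower bounds. Section 3 gives the two results behind them, a maximal inequality and a family of least favourable models. Section 4 treats the case $p=n^b$, and Section 5 lists what remains open. The main proofs are in Section 6.

## 2. Main results

### 2.1. Assumptions and results

**Assumption $\mathbf D(q,a)$.** *The $\varepsilon_t$ are centered, belong to $L^{2q}$, and satisfy*
$$c_{\varepsilon,m}(r)\le (r+1)^{-a}\qquad\text{for } 2\le m\le 2q,\ r\ge0 .$$

A constant in front of $(r+1)^{-a}$ can be removed by rescaling the noise. Stationarity is not assumed.

**Assumption $\mathbf A(s,\kappa,\phi,B)$.**

- (A1) *$v'\mathbf Mv\ge\kappa\|v_J\|_2^2$ whenever $|J|\le s$ and $\|v_{J^c}\|_1\le3\sqrt s\,\|v_J\|_2$.*
- (A2) *$v'\mathbf Mv\le\phi\|v\|_2^2$ whenever $\|v\|_0\le s$.*
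- (A3) *$\frac1n\sum_{t=1}^nX_{tj}^4\le B$ for every $j$.*

Condition (A1) is a restricted eigenvalue condition on a slightly larger cone than in [3, 6]; compare [5]. Condition (A2) is the upper half of the sparse Riesz condition [19], and always holds with $\phi=s$.

**Theorem 2.1.** *Assume $\mathbf D(q,a)$ and $\mathbf A(s,\kappa,\phi,B)$. Let $1\le k\le q$, $0<\delta<1$ and*
$$\lambda\ge\lambda_k^*:=4\Big(\frac{C_0B\phi\,\Phi_k}{s\delta}\Big)^{\frac1{2k}},$$
*where $C_0=C_0(q,a)$ is the constant of Theorem 3.1. With probability at least $1-\delta$,*
$$R(\hat\theta_\lambda)-R(\overline\theta)\le\frac{9\lambda^2s}{4\kappa}\qquad\text{and}\qquad\|\hat\theta_\lambda-\overline\theta\|_1\le\frac{6\lambda s}{\kappa}.$$

For fixed $\delta,\kappa,\phi,B$, the choice $\lambda=\min_k\lambda^*_k$ gives an excess risk of order $\psi$ whenever $\psi<1$. The order $1$ is always achieved by least squares, whose excess risk is at most $\|\varepsilon\|_2^2/n$. Since $\Phi_k$ increases with $p$, these bounds also cover designs with fewer than $p$ columns.

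**Theorem 2.2.** *There are $K,c>0$, depending only on $(q,a)$, with the following property. Let $2\le s\le p$ and*
$$Ks^3\log^5p\le n\psi. \tag{2.1}$$
*Then there exist*

- *a design with at most $p$ columns satisfying $\mathbf A(s,\frac18,5,96)$ and $\max_{t,j}|X_{tj}|\le K\sqrt{\log p}$,*
- *a strictly stationary, finitely dependent and uncorrelated noise satisfying $\mathbf D(q,a)$,*

*such that every estimator $\tilde\theta$ satisfies*
$$\sup_{\|\overline\theta\|_0\le s}\mathbb P\Big(R(\tilde\theta)-R(\overline\theta)\ge\frac{c\,\psi}{\log p}\Big)\ge\frac13 .$$
*If $p\ge n^{2(q-a)}$, in particular if $a\ge q$, this holds with $c\psi$ in place of $c\psi/\log p$.*

The estimator may use the design and the law of the noise. Both depend on $(n,p,s)$.

### 2.2. Remarks on the rate

**Remark 2.1.** We have $n\psi\ge n\wedge p^{1/q}$. So (2.1) holds as soon as $Ks^3\log^5p\le n\wedge p^{1/q}$, and $s$ may grow polynomially.

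**Remark 2.2.** For $a\ge q$ we have $\psi\asymp1\wedge s(p/s)^{1/q}/n$, and under (2.1) this is the minimax rate up to constants. The exponent of $p$ in [3, Corollary 4.2], where $a=q$, is therefore optimal. No faster polynomial decay improves it.

**Remark 2.3.** For $q\ge2a$, the rate does not depend on $q$, up to a factor $2$. Indeed $\psi=1$ if $p>n^{2a}$. If $p\le n^{2a}$ and $k\ge2a$, then $\Phi_k\in[x,2x]$ with $x=\sqrt p/n^a\le1$, and $(x/s)^{1/k}$ is nondecreasing in $k$. Thus covariance conditions of order larger than $2\lceil2a\rceil$ do not improve $\psi$.

**Remark 2.4.** A bounded centered $\eta$-dependent noise with $\eta(r)=O(r^{-a})$ satisfies $\mathbf D(q,a)$ for every $q$, after rescaling [3, Proposition 3.1]. For such a noise and fixed $s$, the LASSO is consistent when $p=o(n^{2a})$.

## 3. A maximal inequality and models attaining it

### 3.1. The maximal inequality

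Let $w_j=\frac1n\sum_{t=1}^nX_{tj}\varepsilon_t$.

**Theorem 3.1.** *Assume $\mathbf D(q,a)$, (A2) and (A3). There is $C_0=C_0(q,a)$ such that, for $1\le k\le q$,*
$$\mathbb E\max_{|S|\le s}\sum_{j\in S}w_j^{2k}\le C_0B\phi\,\Phi_k .$$
*In particular, with no condition on the correlations between columns,*
$$\mathbb E\max_{j\le p}w_j^{2k}\le C_0B\Big(\frac p{n^k}+\frac{\sqrt p}{n^a}\Big).$$

We dominate the maximum by a single quadratic form in the tensor $\varepsilon^{\otimes k}$. Its matrix is smaller than the one given by the sum over $j$, and also smaller than a projection of rank at most $p$. The first comparison controls the cumulants of low order, and the second controls the others.

**Remark 3.1.** A union bound cannot give this result. Take $n$ independent uniform signs and, with probability $n^{-a}$, replace them all by one common uniform sign. Divide by $2$, and set $\varepsilon_t=0$ outside $\{1,\dots,n\}$. The replacement changes each mixed moment of the signs by at most $n^{-a}$, so $\mathbf D(q,a)$ holds.

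For a constant column, $\mathbb P(|w_j|\ge\frac12)\ge n^{-a}$. Any one-column tail bound valid on our class thus becomes void, at level $\frac12$, when multiplied by $p\ge n^a$. For $q\ge 2a$, Theorem 3.1 remains informative up to $p=o(n^{2a})$.

### 3.2. Least favourable models

**Proposition 3.1.** *There is $K_1=K_1(q,a)$ with the following property. Let $1\le k\le q$, $s\ge2$, $p\ge3$, $L=\log p$ and $1\le\ell\le L$. Let $d$ be a prime such that*
$$d\ge K_1s^2L^4,\qquad sd^k\le p,\qquad 2sd\ell\le n. \tag{3.1}$$
*If $k<q$, assume also that*
$$(L/\ell)^q\,s\,(d\ell/n)^{k+1}\le\sqrt p/n^a. \tag{3.2}$$
*Then there exist a design and a noise as in Theorem 2.2 such that every estimator satisfies*
$$\sup_{\|\overline\theta\|_0\le s}\mathbb P\big(R(\tilde\theta)-R(\overline\theta)\ge c\,sd/n\big)\ge\tfrac13 .$$

In these models the noise contains a random sparse combination of the columns. Its mixed moments nevertheless agree with those of a Gaussian white noise up to order $2k$, and differ from them by $O(n^{-a})$ up to order $2q$. The signal is an independent copy of the hidden combination, and no estimator can tell which copy is the signal.

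## 4. Application to polynomially many covariates

For $b>0$, put
$$\gamma(b)=\max_{1\le k\le q}\ \min\Big(1-\frac bk,\ \frac{2a-b}{2k}\Big).$$
This number is positive exactly when $b<\min(q,2a)$.

**Corollary 4.1.** *Fix $s\ge2$ and $b>0$. Consider noises satisfying $\mathbf D(q,a)$, and designs with at most $p=\lfloor n^b\rfloor$ columns satisfying $\mathbf A(s,\frac18,5,96)$.*

1. *If $b<\min(q,2a)$, the LASSO has excess risk $O_{\mathbb P}(n^{-\gamma(b)})$, uniformly over this class. No estimator has excess risk $o_{\mathbb P}(n^{-\gamma(b)}/\log n)$ uniformly.*
2. *If $b>\min(q,2a)$, no estimator is uniformly consistent in prediction.*

*Proof.* In the first case $\psi\asymp n^{-\gamma(b)}$. Since $\gamma(b)\le1-b/q$, condition (2.1) holds for large $n$, and Theorems 2.1 and 2.2 apply.

In the second case, use Proposition 3.1 with $\ell=1$ and a prime $d\in[n/(4s),n/(2s)]$. Take $k=q$ if $b>q$. Otherwise $b>2a$, and we take $k=1$. Condition (3.2) then holds for large $n$, because its right side grows like $n^{b/2-a}$. In both situations (3.1) holds for large $n$, and $sd/n\ge1/4$. ∎

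For example, if $a=2$ and $q\ge4$, the exponent has four phases.

| $b$ | $(0,1]$ | $[1,2]$ | $[2,\frac{12}5]$ | $[\frac{12}5,4)$ |
|---|---|---|---|---|
| rate | $p^{1/2}/n$ | $p^{1/6}/n^{2/3}$ | $p^{1/3}/n$ | $p^{1/8}/n^{1/2}$ |
| $\gamma(b)$ | $1-\frac b2$ | $\frac23-\frac b6$ | $1-\frac b3$ | $\frac12-\frac b8$ |

For this decay, [3, Corollary 4.2] gives $p^{1/2}/n$. That bound has the right exponent for $b\le1$, is suboptimal for $1<b<2$, and gives no consistency for $b\ge2$.

## 5. Conclusion

Covariance decay alone forces a polynomial price in the dimension. Under (2.1), the LASSO pays the smallest possible price, up to one logarithm.

We do not know whether that logarithm can be removed when $p<n^{2(q-a)}$, nor whether the rate remains optimal when (2.1) fails. The noises in our lower bound are unbounded, and we make no optimality claim for the smaller class of Remark 2.4. The long range case $a\le1$ and a data-driven choice of $\lambda$ are not treated.

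## 6. Proofs

### 6.1. Proof of Theorem 3.1

For $2\le m\le2q$, let $K_m$ be the array of joint cumulants $\operatorname{cum}(\varepsilon_{t_1},\dots,\varepsilon_{t_m})$, indexed by $t\in\{1,\dots,n\}^m$. We write $\|\cdot\|_{HS}$ for the Euclidean norm of an array and $\langle\cdot,\cdot\rangle$ for the corresponding inner product.

In this subsection $r$ ranges over the numbers $1,2,4,\dots$ not exceeding $n$. For $0\le i<\lceil n/r\rceil$, put
$$I_{r,i}=\{ir+1,\dots,(i+3)r\}\cap\{1,\dots,n\}.$$
For each $r$ there are at most $2n/r$ such intervals, and each point lies in at most three of them.

**Lemma 6.1.** *Under $\mathbf D(q,a)$, the following statements hold.*

(a) *$K_m=\sum_{r,i}K_{m,r,i}$, where the summands have disjoint supports, $K_{m,r,i}$ is supported in $I_{r,i}^m$, and $\|K_{m,r,i}\|_{HS}\le Cr^{m/2-a}$.*

(b) *$\|K_m\|_{HS}\le Cn^{(m-1)/2}$. If $m\ge2a$, then also $\|K_m\|_{HS}\le Cn^{(m+1)/2-a}$.*

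(c) *If $m<2a$ and $m=m_1+m_2$ with $m_1,m_2\ge1$, then $K_m$, viewed as an $n^{m_1}\times n^{m_2}$ matrix, has operator norm at most $C$.*

*Proof.* We begin with the classical largest gap argument, see [10]. Since $\mathbb E\varepsilon_t^{2q}=\operatorname{cov}(\varepsilon_t,\varepsilon_t^{2q-1})\le1$, all mixed moments of order at most $2q$ are bounded by $1$.

Let $\operatorname{diam}t=\max t_i-\min t_i$. If it is positive, cut the ordered tuple at a largest gap, whose length is $g\ge\operatorname{diam}t/(m-1)$. Replace the vector of variables on the right of the cut by an independent copy. The cumulant becomes zero, and each moment of a subfamily changes by at most $(g+1)^{-a}$. A cumulant is a fixed polynomial in these moments, so
$$|K_m(t)|\le C(1+\operatorname{diam}t)^{-a}.$$
This also holds when $\operatorname{diam}t=0$.

Let $K_{m,r,i}$ be the restriction of $K_m$ to the tuples with $r\le1+\operatorname{diam}t<2r$ and $ir<\min t\le(i+1)r$. It has at most $(3r)^m$ nonzero entries, each bounded by $Cr^{-a}$. This proves (a).

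It follows that $\|K_m\|_{HS}^2\le Cn\sum_rr^{m-1-2a}$. This is at most $Cn^{m-1}\sum_rr^{1-2a}$. If $m\ge2a$, it is also at most $Cn^{m+1-2a}\sum_rr^{-1}$. This proves (b).

Finally, let $x$ and $y$ be arrays of orders $m_1$ and $m_2$. By Cauchy–Schwarz and the bounded overlap of the intervals,
$$|\langle K_m,x\otimes y\rangle|\le C\sum_rr^{m/2-a}\sum_i\|x_{I_{r,i}^{m_1}}\|_{HS}\|y_{I_{r,i}^{m_2}}\|_{HS}\le C\|x\|_{HS}\|y\|_{HS}\sum_rr^{m/2-a}.$$
The last sum is bounded when $m<2a$. ∎

**Step 1: one quadratic form.** Let $u_j$ be the $j$-th column of $X/\sqrt n$, which is a unit vector. Let $V$ be the $n^k\times p$ matrix with columns $u_j^{\otimes k}$. Put
$$\Gamma=V'V,\qquad A=V(\mathrm{Id}+\Gamma)^{-1}V',\qquad Q=(\varepsilon^{\otimes k})'A\,\varepsilon^{\otimes k}.$$
The singular value decomposition of $V$ gives
$$0\preceq A\preceq\mathrm{Id},\qquad A\preceq VV',\qquad\|A\|_{HS}\le\sqrt p. \tag{6.1}$$

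Let $y=V'\varepsilon^{\otimes k}$. Then $y_j=n^{k/2}w_j^k$ and $Q=y'(\mathrm{Id}+\Gamma)^{-1}y$.

We have $\Gamma_{jl}=\mathbf M_{jl}^k$. By Schur's inequality, entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the operator norm. So (A2) also holds for $\Gamma$. For $|S|\le s$, Cauchy–Schwarz yields
$$\|y_S\|_2^4=(y'y_S)^2\le Q\cdot y_S'(\mathrm{Id}+\Gamma)y_S\le(1+\phi)\,Q\,\|y_S\|_2^2 .$$
Hence $\sum_{j\in S}w_j^{2k}\le(1+\phi)n^{-k}Q$ for all such $S$. Since $\phi\ge1$, it suffices to prove
$$\mathbb EQ\le CB\,(p+\sqrt p\,n^{k-a}). \tag{6.2}$$

By the moment–cumulant formula, $\mathbb EQ=\sum_\pi\langle A,K_\pi\rangle$. Here $\pi$ runs over the partitions of $\{1,\dots,2k\}$ without singletons, and $K_\pi$ is the tensor product of the cumulant arrays of its blocks. The first $k$ positions index rows and the last $k$ index columns. We distinguish three kinds of partitions.

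**Step 2: all blocks have size less than $2a$.** We can write
$$(V'K_\pi V)_{jl}=\alpha_j\beta_l\,(u_j^{\otimes k_1})'\,T\,u_l^{\otimes k_2}.$$
The factor $\alpha_j$ is the product of the numbers $\langle K_m,u_j^{\otimes m}\rangle$ over the blocks contained in the first $k$ positions. The factor $\beta_l$ is defined in the same way for the last $k$ positions. The matrix $T$ is the tensor product of the matrices of the remaining blocks, which occupy $k_1$ row positions and $k_2$ column positions. Empty products equal $1$.

By Lemma 6.1(c), $|\alpha_j|$, $|\beta_l|$ and the operator norm of $T$ are at most $C$. Thus $V'K_\pi V=V_1'TV_2$ with $\|V_1\|_{HS},\|V_2\|_{HS}\le C\sqrt p$, and its trace norm is at most $Cp$. Therefore
$$|\langle A,K_\pi\rangle|=\big|\operatorname{tr}\big((\mathrm{Id}+\Gamma)^{-1}V'K_\pi V\big)\big|\le Cp .$$

**Step 3: there are at least two blocks, and one has size at least $2a$.** Apply the second bound of Lemma 6.1(b) to that block, and the first bound to the others. This gives $\|K_\pi\|_{HS}\le Cn^{k-a}$. By (6.1),
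$$|\langle A,K_\pi\rangle|\le C\sqrt p\,n^{k-a}.$$

**Step 4: there is one block, and $k\ge a$.** Then $k\ge2$. Let $A_{r,i}$ be the principal submatrix of $A$ indexed by $I_{r,i}^k$. By (6.1),
$$\operatorname{tr}A_{r,i}\le\sum_j\Big(\sum_{t\in I_{r,i}}u_{tj}^2\Big)^k\le\sum_j\Big(\sum_{t\in I_{r,i}}u_{tj}^2\Big)^2\le3r\sum_j\sum_{t\in I_{r,i}}u_{tj}^4 .$$
So (A3) gives $\sum_i\operatorname{tr}A_{r,i}\le9Bpr/n$.

The eigenvalues of $A_{r,i}$ lie in $[0,1]$. Hence $\|A_{r,i}\|_{HS}$ is bounded by both $\operatorname{tr}A_{r,i}$ and $(\operatorname{tr}A_{r,i})^{1/2}$. Summing over at most $2n/r$ intervals, and using Lemma 6.1(a), we obtain
$$|\langle A,K_{2k}\rangle|\le C\sum_rr^{k-a}\min\Big(\frac{9Bpr}n,\ \sqrt{18Bp}\Big).$$
If $k=a$, the first term of the minimum gives $CBp$. If $k>a$, the second gives $C\sqrt{Bp}\,n^{k-a}$.

Since $B\ge1$, the three cases prove (6.2). The last assertion of the theorem is the case $s=\phi=1$. ∎

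### 6.2. Proof of Theorem 2.1

We follow [6], with the scores sorted as in [5]. By Theorem 3.1 and Markov's inequality, with probability at least $1-\delta$,
$$\sum_{j\in S}w_j^{2k}\le s(\lambda/4)^{2k}\qquad\text{for all }|S|\le s .$$
On this event, the $s$ largest $|w_j|$ have Euclidean norm at most $\sqrt s\,\lambda/4$, and all the others are at most $\lambda/4$.

Put $v=\hat\theta_\lambda-\overline\theta$, and let $J$ index its $s\wedge p$ largest coordinates in absolute value. The rearrangement inequality gives
$$2w'v\le\tfrac\lambda2\big(\sqrt s\|v_J\|_2+\|v_{J^c}\|_1\big).$$
As $\overline\theta$ is $s$-sparse, we also have $\|\overline\theta\|_1-\|\hat\theta_\lambda\|_1\le\|v_J\|_1-\|v_{J^c}\|_1$. By the definition of $\hat\theta_\lambda$,
$$v'\mathbf Mv\le2w'v+\lambda\big(\|\overline\theta\|_1-\|\hat\theta_\lambda\|_1\big)\le\tfrac{3\lambda}2\sqrt s\,\|v_J\|_2-\tfrac\lambda2\|v_{J^c}\|_1 .$$
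So $v$ belongs to the cone in (A1), and $\|v_J\|_2\le3\lambda\sqrt s/(2\kappa)$. Substituting this in the last display gives the risk bound. The other bound follows from $\|v\|_1\le4\sqrt s\|v_J\|_2$. ∎

### 6.3. Proof of Proposition 3.1

Write $\chi(y)=\exp(2\mathrm i\pi y)$. We take $K_1$ large, so that $d>q$ and $p\ge d$ are large. We use two published results.

*Weil's bound* [15]. If $f$ is a polynomial over $\mathbb F_d$ with $1\le\deg f\le k<d$, then $|\sum_{x\in\mathbb F_d}\chi(f(x)/d)|\le(k-1)\sqrt d$.

*Hypercontractivity on the circle* [16], in its tensorized form. Let the $\sigma_i$ be independent and uniform on the unit circle. Let $P$ have degree at most $m$, meaning that it is a linear combination of monomials $\sigma^\nu=\prod_i\sigma_i^{\nu_i}$ with $\nu_i\in\mathbb Z$ and $|\nu|:=\sum_i|\nu_i|\le m$. Then $\|P\|_{L^\rho}\le(\rho-1)^{m/2}\|P\|_{L^2}$ for $\rho\ge2$.

Taking $\rho=(2q+1)L$ and applying Markov's inequality, we get, for $m\le\max(4,2q)$,
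$$\mathbb P\big(|P|>CL^{m/2}\|P\|_{L^2}\big)\le p^{-2q-1}. \tag{6.3}$$

We also need an elementary lemma.

**Lemma 6.2.** *Let $\xi$ be uniform on the unit circle. There exist $\tau>0$ and a rotation invariant complex random variable $\zeta\in L^{2q}$, independent of $\xi$, such that $\xi+\zeta$ has the moments of $\mathcal N(0,\tau^2\mathrm{Id}_2)$ up to order $2q$. Both $\tau$ and the law of $\zeta$ depend only on $q$.*

*Proof.* Subtract the cumulants of $\xi/\tau$ from those of $\mathcal N(0,\mathrm{Id}_2)$, and convert the differences into formal moments of orders $0,\dots,2q$. As $\tau\to\infty$, these tend to the moments of $\mathcal N(0,\mathrm{Id}_2)$.

The Gram matrix of the monomials of degree at most $2q$ on the unit disc is invertible. The formal moments are therefore those of the Gaussian density plus a polynomial restricted to the disc, and this polynomial tends to zero. For large $\tau$, the sum is a probability density.

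Take a variable with this density, and multiply it by $\tau$ and by an independent uniform phase. The phase preserves the prescribed moments, because they are rotation invariant. Additivity of cumulants gives the result. ∎

**Step 1: a periodic random signal.** Put
$$h=\lfloor s/2\rfloor,\qquad D=(2h+1)d,\qquad U=\lfloor p/(sd^k)\rfloor .$$
By (3.1), $D\le n$, $D\le2p$ and $U\ge p/(2sd^k)$. Let $N$ be a multiple of $D$ in $[100n,101n]$.

For $z\in\mathbb C^{hd}$, indexed by $1\le g\le h$ and $x\in\mathbb F_d$, define
$$(Fz)_t=\sqrt{2/N}\ \operatorname{Re}\sum_{g,x}z_{g,x}\,\chi\big((x/d+g/D)\,t\big).$$
The frequencies $\pm(x/d+g/D)$ are distinct modulo $1$ and are multiples of $1/D$. So $F$ is a real linear isometry from $\mathbb C^{hd}$ into $\mathbb R^N$, and $Fz$ is $D$-periodic.

For a nonnegative sequence with period at most $n$, the mean over $\{1,\dots,n\}$ lies between half and twice the mean over a period. With $\|y\|_n^2=\frac1n\sum_{t=1}^ny_t^2$, this gives
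$$\frac{\|z\|_2^2}{2N}\le\|Fz\|_n^2\le\frac{2\|z\|_2^2}N. \tag{6.4}$$

Let $\sigma_{g,u,x}$, for $g\le h$, $u\le U$ and $x\in\mathbb F_d$, be complex numbers of modulus one, to be chosen in Step 3. Let $\mathcal P$ be the set of the $d^k$ polynomials over $\mathbb F_d$ of degree at most $k$ without constant term. For $f\in\mathcal P$, let $z^{g,u,f}\in\mathbb C^{hd}$ have entries $\sigma_{g,u,x}\chi(f(x)/d)$ in group $g$, and zero in the other groups. Define
$$Z=\sum_{g=1}^h\chi(\omega_g)\,z^{g,u_g,f_g},$$
where the $\omega_g\in[0,1)$, $u_g\in\{1,\dots,U\}$ and $f_g\in\mathcal P$ are independent and uniform. Every coordinate of $Z$ has modulus one.

Shifting time by one in $FZ$ amounts to replacing $f_g(x)$ by $f_g(x)+x$ and $\omega_g$ by $\omega_g+g/D$. The law of $FZ$ is therefore shift invariant.

**Step 2: moments of the signal.** Let $\mathcal L$ be the set of $\nu\in\mathbb Z^{\mathbb F_d}$ such that $\sum_x\nu_x=0$ in $\mathbb Z$ and $\sum_x\nu_xx^i=0$ in $\mathbb F_d$ for $1\le i\le k$. For $\nu=(\nu_g)_{g\le h}\in\mathbb Z^{hd}$,
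$$\mathbb EZ^\nu=\prod_{g=1}^h\Big(\mathbf 1_{\nu_g\in\mathcal L}\ \frac1U\sum_{u=1}^U\sigma_{g,u,\cdot}^{\nu_g}\Big). \tag{6.5}$$

We count the elements of $\mathcal L$ by the power sum argument familiar from the construction of $\Lambda(2k)$ sets, see [13]. The positive and negative parts of a nonzero $\nu\in\mathcal L$ are disjoint multisets of the same size $l$, with the same first $k$ power sums. Since $d>k$, Newton's identities show that these sums determine any multiset of given size at most $k$. Hence $l\ge k+1$. Moreover, once the negative part and $l-k$ elements of the positive part are chosen, the rest is determined. Thus
$$\#\{\nu\in\mathcal L:|\nu|=2l\}\le d^{2l-k}\qquad(l\ge k+1). \tag{6.6}$$

Let $\xi\in\mathbb C^{hd}$ have independent coordinates, uniform on the circle. For $m\le2q$ and $t=(t_1,\dots,t_m)$, put
$$\Delta(t)=\mathbb E\prod_{i=1}^m(FZ)_{t_i}-\mathbb E\prod_{i=1}^m(F\xi)_{t_i}.$$
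When all coordinates of $z$ have modulus one, we can expand $\prod_i(Fz)_{t_i}=\sum_{|\nu|\le m}b_\nu(t)z^\nu$. A term contributing to $b_\nu$ consists of the factors prescribed by $\nu$ and of $(m-|\nu|)/2$ pairs $z_{g,x}\overline z_{g,x}$, in some order. Therefore
$$|b_\nu(t)|\le m!\,n^{-m/2}(hd)^{(m-|\nu|)/2},\qquad\Delta(t)=\sum_{0<|\nu|\le m}b_\nu(t)\,\mathbb EZ^\nu. \tag{6.7}$$
In particular $\Delta(t)=0$ for $m\le2k+1$. If $k=q$, all the $\Delta(t)$ vanish.

**Step 3: choice of the phases.** For a given $z^{g,u,f}$, put $v_t=d^{-1/2}\sum_xz^{g,u,f}_{g,x}\chi(xt/d)$. We claim that $\sigma$ can be chosen so that:

(i) $|\Delta(t)|\le Cn^{-a}$ for all $m\le2q$ and all $t$;

(ii) $|\langle z^{g,u,f},z^{g',u',f'}\rangle|\le d/(128s)$ for all distinct triples;

(iii) $\frac1d\sum_{t=1}^d|v_t|^4\le3$ and $\max_t|v_t|\le C\sqrt L$ for all triples.

Draw the $\sigma_{g,u,x}$ independently and uniformly on the circle.

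For (i), we may assume $k<q$. By (6.5), the functions $\sigma\mapsto\mathbb EZ^\nu$, for $\nu\in\mathcal L^h$, are orthogonal. Each has degree $|\nu|$ and squared norm $U^{-\#\{g:\nu_g\ne0\}}$. Using (6.6), (6.7) and $hd\ell\le n$, we find
$$\ell^m\|\Delta(t)\|_{L^2}^2\le C\sum_{\substack{\nu\in\mathcal L^h\\0<|\nu|\le2q}}\Big(\frac\ell n\Big)^{|\nu|}U^{-\#\{g:\nu_g\ne0\}}\le C\big((1+y)^h-1\big),$$
where
$$y=\frac1U\sum_{l=k+1}^qd^{2l-k}\Big(\frac\ell n\Big)^{2l}\le\frac{2qs}p\Big(\frac{d\ell}n\Big)^{2k+2}.$$
By (3.2), $hy\le q(\ell/L)^{2q}n^{-2a}\le q$. So $(1+y)^h-1\le e^qhy$, and $L^m\|\Delta(t)\|_{L^2}^2\le Cn^{-2a}$. By (6.3), each inequality in (i) fails with probability at most $p^{-2q-1}$. By periodicity, there are at most $2q(2p)^{2q}$ of them.

For (ii), the inner product vanishes if $g\ne g'$. If $(g,u)=(g',u')$, Weil's bound gives at most $k\sqrt d$. If $g=g'$ and $u\ne u'$, it is a polynomial of degree two in $\sigma$ with $L^2$ norm $\sqrt d$, and (6.3) bounds it by $CL\sqrt d$. Both bounds are at most $d/(128s)$ when $K_1$ is large. There are at most $p^2$ pairs of triples.

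For (iii), write $z_x=z^{g,u,f}_{g,x}$. Then
$$\frac1d\sum_t|v_t|^4=d^{-2}\sum_{x_1+x_2=x_3+x_4}z_{x_1}z_{x_2}\overline z_{x_3}\overline z_{x_4}.$$
The terms with $\{x_1,x_2\}=\{x_3,x_4\}$ contribute at most $2$. There are at most $d^3$ other terms, and each monomial in $\sigma$ occurs at most four times among them. Their contribution has degree four and $L^2$ norm at most $2d^{-1/2}$. So (6.3) bounds it by $CL^2d^{-1/2}\le1$. Each $v_t$ has degree one and $L^2$ norm one, so (6.3) also gives $|v_t|\le C\sqrt L$. These are at most $p+p^2$ inequalities.

The total probability of failure is at most $C/p<1$. We now fix $\sigma$ satisfying (i)–(iii).

**Step 4: the design.** List the vectors $z^{g,u,f}/\sqrt d$ and $\mathrm iz^{g,u,f}/\sqrt d$ as $e_1,\dots,e_{p'}$. Here $p'=2hUd^k\le p$. They are unit vectors of $\mathbb R^{2hd}$. By (ii), and since $z$ is orthogonal to $\mathrm iz$, their mutual inner products are at most $1/(128s)$ in absolute value.

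Put $X_{tj}=\alpha_j\sqrt N(Fe_j)_t$ for $t\le n$, where $\alpha_j>0$ normalizes the column. By (6.4), $\alpha_j^2\in[\frac12,2]$, and for every $v\in\mathbb R^{p'}$,
$$\frac12\Big(\frac{\|v\|_2^2}2-\frac{\|v\|_1^2}{64s}\Big)\le v'\mathbf Mv\le2\Big(2\|v\|_2^2+\frac{\|v\|_1^2}{64s}\Big).$$
On the cone of (A1) we have $\|v\|_1^2\le16s\|v\|_2^2$, which gives $\kappa=1/8$. For $s$-sparse $v$, the upper bound gives $\phi=5$.

With the notation of Step 3, $|X_{tj}|\le2|v_t|$. So (iii) gives $\max|X_{tj}|\le C\sqrt L$, and (A3) with $B=16\cdot2\cdot3=96$.

Finally, every realization of $FZ$, restricted to $\{1,\dots,n\}$, is a linear combination of $2h\le s$ columns.

**Step 5: the noise.** Let $\zeta\in\mathbb C^{hd}$ have independent coordinates distributed as in Lemma 6.2. Let $G$ be standard Gaussian in $\mathbb R^N$, and let $\Pi$ be the orthogonal projection onto the range of $F$. Take $Z,\xi,\zeta,G$ independent, and put
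$$H=F\zeta+\tau(\mathrm{Id}-\Pi)G,\qquad\eta=FZ+H,\qquad\eta^0=F\xi+H .$$
The laws of $FZ$ and $F\zeta$, as well as the range of $F$, are invariant under cyclic shifts. Hence so is the law of $\eta$.

By Lemma 6.2, $\eta^0$ has the moments of $\mathcal N(0,\tau^2\mathrm{Id}_N)$ up to order $2q$. Jensen's inequality gives $\|H_t\|_{L^{2q}}\le\|\eta^0_t\|_{L^{2q}}\le C$. By (i), for $m\le2q$,
$$\Big|\mathbb E\prod_{i=1}^m\eta_{t_i}-\mathbb E\prod_{i=1}^m\eta^0_{t_i}\Big|=\Big|\sum_{\emptyset\ne I\subset\{1,\dots,m\}}\Delta(t_I)\,\mathbb E\prod_{i\notin I}H_{t_i}\Big|\le Cn^{-a}. \tag{6.8}$$
The difference is zero for $m\le2$.

We now turn $\eta$ into a stationary sequence. Mark each integer independently with probability $1/(10n)$. The marks cut $\mathbb Z$ into segments, each starting at a mark. Fill each segment of length at most $N$ with the first coordinates of an independent copy of $\eta$. Fill the longer segments with independent $\mathcal N(0,\tau^2)$ variables. Call the result $\varepsilon^*$.

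Formally, attach to the integers iid triples, each consisting of a mark indicator, a copy of $\eta$ and a Gaussian variable. Then $\varepsilon^*_t$ is a fixed function of the triples in $[t-N,t+N]$. So $\varepsilon^*$ is strictly stationary and $2N$-dependent.

Given the marks, mixed moments factor over the segments. By (6.8), every mixed moment of $\varepsilon^*$ of order at most $2q$ is within $Cn^{-a}$ of the corresponding moment of an iid $\mathcal N(0,\tau^2)$ sequence. There is equality at orders one and two, so $\varepsilon^*$ is centered and uncorrelated. It follows that
$$c_{\varepsilon^*,m}(0)\le C,\qquad c_{\varepsilon^*,m}(r)\le Cn^{-a}\,\mathbf 1_{r\le2N}\quad(r\ge1).$$
Since $N\le101n$, the noise $\varepsilon=c_1\varepsilon^*$ satisfies $\mathbf D(q,a)$ for a small enough $c_1=c_1(q,a)>0$.

**Step 6: exchanging signal and noise.** Let $\mathcal E$ be the event that there is no mark in $\{2,\dots,n\}$, at least one in $(1-40n,1]$, and at least one in $(n,41n]$. Then
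$$\mathbb P(\mathcal E)\ge0.9-2e^{-4}>0.86 .$$
On $\mathcal E$, the set $\{1,\dots,n\}$ lies in one segment of length at most $N$. By shift invariance, the conditional law of $(\varepsilon^*_t)_{1\le t\le n}$ is that of $(\eta_t)_{1\le t\le n}$.

Let $\tilde Z$ be an independent copy of $Z$. By Step 4, we can take a random $s$-sparse parameter with $X\overline\theta=c_1F\tilde Z$ on $\{1,\dots,n\}$. Given $\mathcal E$, we may thus write
$$Y=c_1(F\tilde Z+FZ+H)\qquad\text{on }\{1,\dots,n\}.$$
Exchanging $Z$ and $\tilde Z$ preserves $Y$ and the joint law. So, for any estimator, the two distances
$$\|X\tilde\theta-c_1F\tilde Z\|_n\qquad\text{and}\qquad\|X\tilde\theta-c_1FZ\|_n$$
have the same conditional law. The square of the first is the excess risk.

By Step 2, the coordinates of $Z$ are orthonormal in $L^2$. Hence $\mathbb E|\langle Z,\tilde Z\rangle|^2=hd$. As $\|Z\|_2^2=\|\tilde Z\|_2^2=hd$, Chebyshev's inequality gives
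$$\mathbb P\big(\|Z-\tilde Z\|_2^2\ge hd\big)\ge1-\frac4{hd}\ge0.9 .$$
On this event, by (6.4) and the triangle inequality, at least one of the two squared distances is at least $c_1^2hd/(8N)\ge c\,sd/n$.

The excess risk is therefore at least $c\,sd/n$ with probability at least $0.86\times0.45>1/3$, on average over $\overline\theta$. The supremum over $\overline\theta$ is no smaller. ∎

### 6.4. Proof of Theorem 2.2

Since $n\psi\le n\Phi_1\le2p$, condition (2.1) forces $p\ge3$ when $K$ is large. Put $L=\log p$ and
$$d^*=\frac{n\psi}{2s},\qquad x_k=\Big(\frac ps\Big)^{1/k},\qquad y_k=n\Big(\frac{\sqrt p}{sn^a}\Big)^{1/k}.$$
By the definition of $\psi$, we have $2sd^*\le n$ and
$$d^*\le\tfrac n2(\Phi_k/s)^{1/k}\le\max(x_k,y_k)\qquad(1\le k\le q).$$
Since $y_1\le x_1$, we have $d^*\le x_1$. Let $k$ be the largest index in $\{1,\dots,q\}$ with $d^*\le x_k$. If $k<q$, then $d^*>x_{k+1}$, and hence $d^*\le y_{k+1}$.

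Take $\ell=L$ if $k<q$, and $\ell=1$ if $k=q$. By Bertrand's postulate, there is a prime $d\in[d^*/(2\ell),d^*/\ell]$. By (2.1), $d\ge Ks^2L^4/4$, so (3.1) holds for large $K$. If $k<q$, condition (3.2) reads $dL\le y_{k+1}$, which also holds.

Proposition 3.1 now gives a lower bound of order $sd/n\ge\psi/(4\ell)$. This proves the first claim.

If $p\ge n^{2(q-a)}$, then $y_q\le x_q$. So $k=q$ and $\ell=1$, which proves the second claim. ∎
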